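# A Short Proof of Convergence for Non-Invasive Adaptive Control of Certain Nonlinear Systems Under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the main result of Li and Dankowicz on model-reference adaptive control for the continuation of periodic orbits. The result concerns periodically excited systems with a known Hurwitz linear part and a matched nonlinearity of known structure with unknown coefficients. It bounds the prediction and estimation errors. If the nonlinearity is persistently exciting along the closed-loop trajectory, it also gives convergence to a periodic response determined by the reference input. Beyond the usual Lyapunov identity, the proof consists of one variation-of-constants estimate and one passage to the limit over a single period. It uses neither Barbalat's lemma nor any stability theorem for time-varying systems, and it requires only continuity of the nonlinearity.

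**Keywords** Control-based continuation · Adaptive control · Persistent excitation · Limiting equations

## 1 Introduction

In control-based continuation, feedback is used to make the periodic orbits of an experiment observable whether or not they are stable [3,14]. One adjusts a periodic reference input until the steady-state control input vanishes, at which point the observed motion belongs to the uncontrolled system. For this search to make sense, the closed loop must settle on a response that depends on the reference and not on the initial state. The feedback must also be *non-invasive*: it must die out when the reference is the orbit being sought.

Building on their work on linear systems [9], Li and Dankowicz [10, Section 3] established these properties, under persistent excitation, for a model-reference adaptive controller and a class of nonlinear systems with matched uncertainty. Once boundedness is known, their argument has four stages:

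1. Barbalat's lemma shows that the prediction error tends to zero.
2. A bound on the second derivative of this error, which involves differentiating the nonlinearity, shows that its first derivative also tends to zero.
3. A mean-value estimate moves the estimation error outside the excitation integral and gives parameter convergence.
4. Results of Desoer [4] and Solo [15] on slowly varying systems are applied to the nonlinear equation for the tracking error.

Parameter convergence may also be obtained from the stability theorems of Morgan and Narendra [12] and Anderson [1], as discussed in [5], but the work then lies in the proofs of those theorems. Specially constructed Lyapunov functions give quantitative results for related designs [11]. Rezaee and Renson [13] obtain non-invasive control without persistent excitation, but for a different controller.

In this paper, we replace the first three stages by one observation. Translates of the trajectory accumulate on motions along which the Lyapunov function is constant, and for such motions the conclusions can be read directly from the equations. The fourth stage disappears when we follow the state of the reference model instead of the tracking error. That state obeys a linear equation with constant coefficients, and the estimate that proves its boundedness also proves its convergence. The resulting proof needs no derivatives of the nonlinearity, and it needs excitation only along a sequence of time windows.

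The controller, the Lyapunov function, and the idea of deducing boundedness from the reference model are taken from [10]. Passing to limiting motions is the idea behind the invariance principle of Krasovskii and LaSalle [6,7] and its nonautonomous extensions [2,8]. It has been used in adaptive control before; see, for example, the scalar plant with constant reference in [5]. The contribution here is to reduce the whole result to one such limit, which we carry out in full. The separate discussions in [10] of disturbances and of scalar systems with unmodeled nonlinearities are not treated.

Section 2 fixes the model class and the objective. Section 3 recalls the controller, states the theorem, and contains the entire proof. Sections 4 and 5 add remarks on rates and on the use of the theorem in continuation, and Section 6 concludes.

## 2 Problem formulation

### 2.1 Model class

As in [10], we study the system

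$$
\dot q=Aq+b\left(u+\theta^{\mathsf T}Q(t,q)+\sigma\right) \tag{1}
$$

with scalar control input $u$. The matrix $A\in\mathbb R^{n\times n}$ is Hurwitz, the vector $b\in\mathbb R^n$ is nonzero, and the functions $Q:\mathbb R\times\mathbb R^n\to\mathbb R^m$ and $\sigma:\mathbb R\to\mathbb R$ have period $T$ in $t$. All of these are known to the controller, whereas the constant $\theta\in\mathbb R^m$ is not. The reference input $r:\mathbb R\to\mathbb R^n$ also has period $T$.

We assume only that $Q$ is continuous, $\sigma$ is locally integrable, and $r$ is absolutely continuous on bounded intervals. Identities involving $\sigma$ or $\dot r$ are understood to hold almost everywhere. By periodicity, $Q$ is bounded and uniformly continuous on $\mathbb R\times K$ for every compact set $K$. Norms are Euclidean.

### 2.2 Control objectives

Let $x=q-r$ and

$$
g=-\dot r+Ar+b\left(\theta^{\mathsf T}Q(t,r)+\sigma\right). \tag{2}
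$$

Then $g\equiv0$ exactly when $r$ solves (1) with $u=0$. If $q^*$ is a locally unique $T$-periodic solution of the uncontrolled system and $r$ is close to $q^*$, this means that $r=q^*$. No stability is assumed of $q^*$.

The objective is for $x$ and $u$ to approach periodic functions that are independent of the initial conditions and vanish when $g\equiv0$. These functions will be

$$
x_\infty(t)=\int_{-\infty}^t\exp\big(A(t-\tau)\big)g(\tau)\,\mathrm d\tau,
\qquad
u_\infty=-\theta^{\mathsf T}\big(Q(t,r+x_\infty)-Q(t,r)\big). \tag{3}
$$

Since $A$ is Hurwitz, $x_\infty$ is the unique $T$-periodic solution of $\dot x=Ax+g$.

## 3 Model-reference adaptive control strategy

### 3.1 Control design

Fix $\Gamma>0$ and symmetric positive definite matrices $P$ and $S$ with $PA+A^{\mathsf T}P=-S$. The controller of [10] has a parameter estimate $\hat\theta$ and a reference state $x_m$. In terms of the *prediction error* $e=x_m-x$, the *estimation error* $\tilde\theta=\hat\theta-\theta$, and the *regressor* $\phi(t)=Q(t,q(t))$, it reads

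$$
u=-\hat\theta^{\mathsf T}\big(\phi-Q(t,r)\big),\qquad
\dot{\hat\theta}=-\Gamma\,(e^{\mathsf T}Pb)\,\phi,\qquad
\dot x_m=Ax_m+b\,\tilde\theta^{\mathsf T}Q(t,r)+g. \tag{4}
$$

By (2), the unknown $\theta$ cancels from the last equation.

**Theorem.** *Under the assumptions of Section 2.1, every solution of (1) and (4) starting at $t=0$ has the following properties.*

*(i) It extends to all $t\ge0$, and $q$, $x$, $x_m$, $\hat\theta$, and $u$ are bounded. If $e(0)=0$ and both $\theta$ and $\hat\theta(0)$ lie in a ball of radius $R$, then*

$$
\|e(t)\|\le\frac{2R}{\sqrt{\lambda_{\min}(P)\,\Gamma}},\qquad\|\tilde\theta(t)\|\le2R\qquad\text{for all }t\ge0. \tag{5}
$$

*(ii) The functions $e$, $\dot e$, $\dot{\hat\theta}$, and $\tilde\theta^{\mathsf T}\phi$ tend to $0$ as $t\to\infty$.*

*(iii) Suppose that, for some $\alpha>0$,*

$$
\int_t^{t+T}\phi(\tau)\phi^{\mathsf T}(\tau)\,\mathrm d\tau\succeq\alpha I \tag{6}
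$$

*for all $t\ge0$ (persistent excitation), or merely along a sequence $t=t_j\to\infty$. Then*

$$
\tilde\theta\to0,\qquad x-x_\infty\to0,\qquad u-u_\infty\to0 .
$$

*In particular, $x\to0$ if and only if $g\equiv0$, and in that case $u\to0$.*

The next three subsections prove the three parts in turn. We use the deviation $d=x_m-x_\infty$, for which $x=x_\infty+d-e$. Substitution of (4) into (1) gives $\dot x=Ax-b\,\tilde\theta^{\mathsf T}\big(\phi-Q(t,r)\big)+g$. The closed loop is therefore equivalent to

$$
\dot e=Ae+b\,\tilde\theta^{\mathsf T}\phi,\qquad\dot{\tilde\theta}=-\Gamma\,(e^{\mathsf T}Pb)\,\phi, \tag{7}
$$

$$
\dot d=Ad+b\,\tilde\theta^{\mathsf T}Q(t,r), \tag{8}
$$

with $\phi=Q(t,r+x_\infty+d-e)$. The right-hand sides are continuous, so solutions exist locally and continue for as long as they remain bounded. Uniqueness is not needed.

### 3.2 Lyapunov analysis

For any continuous function $\phi$, the solutions of (7) satisfy

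$$
\dot V=-e^{\mathsf T}Se,\qquad\text{where}\quad V=e^{\mathsf T}Pe+\frac1\Gamma\|\tilde\theta\|^2, \tag{9}
$$

because the two terms containing $\phi$ cancel. Thus $V$ is nonincreasing, and $e$ and $\tilde\theta$ are bounded. For the initial conditions in (i), we have $V(0)\le4R^2/\Gamma$, which gives (5).

Since $\|\tilde\theta(\tau)\|^2\le\Gamma V(s)$ for $\tau\ge s$, variation of constants in (8) yields

$$
\|d(t)\|\le\big\|\exp\big(A(t-s)\big)\big\|\,\|d(s)\|+C\sqrt{V(s)},\qquad0\le s\le t, \tag{10}
$$

where $C=\sqrt\Gamma\,\max_t\|Q(t,r(t))\|\int_0^\infty\|\exp(A\tau)b\|\,\mathrm d\tau<\infty$. Taking $s=0$ shows that $d$ is bounded. Hence the solution exists for all $t\ge0$, and $x_m$, $x$, $q$, $\phi$, and $u$ are bounded. This proves (i).

### 3.3 Limiting dynamics

By (7) and (8), the functions $e$, $\tilde\theta$, and $d$ have bounded derivatives. Hence $q=r+x_\infty+d-e$ is uniformly continuous, and so is $\phi$. By the Arzelà–Ascoli theorem, every sequence $t_j\to\infty$ has a subsequence along which

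$$
(e,\tilde\theta,\phi)(t_j+\cdot)\to(\bar e,\bar\theta,\bar\phi)\qquad\text{uniformly on }[0,T].
$$

The integrated form of (7) is preserved under uniform limits. The limit therefore satisfies (7), and hence (9).

The monotone function $V(t)$ tends to some $V_\infty\ge0$, so the Lyapunov function of the limit is the *constant* $V_\infty$. By (9), $\bar e\equiv0$. The second equation in (7) now says that $\bar\theta$ is a constant $c$, and the first says that $b\,c^{\mathsf T}\bar\phi\equiv0$. As $b\ne0$, we have

$$
\bar e\equiv0,\qquad c^{\mathsf T}\bar\phi\equiv0,\qquad\|c\|^2=\Gamma V_\infty. \tag{11}
$$

Evaluation at $0$ shows that every sequence $t_j\to\infty$ has a subsequence along which $e$ and $\tilde\theta^{\mathsf T}\phi$ tend to $0$. Both functions thus tend to $0$ as $t\to\infty$, and by (7) so do $\dot e$ and $\dot{\hat\theta}$. This proves (ii).

### 3.4 Persistent excitation

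Apply the construction above to a sequence $t_j\to\infty$ at which (6) holds. The inequality (6) passes to the uniform limit, so (11) gives

$$
\alpha\|c\|^2\le\int_0^T\big(c^{\mathsf T}\bar\phi(\tau)\big)^2\,\mathrm d\tau=0. \tag{12}
$$

Hence $V_\infty=0$, and $\tilde\theta\to0$. Since $d$ is bounded, taking $s=t/2$ in (10) gives $d\to0$. It follows that $x-x_\infty=d-e\to0$ and, by the uniform continuity of $Q$, that

$$
u-u_\infty=-\tilde\theta^{\mathsf T}\big(\phi-Q(t,r)\big)-\theta^{\mathsf T}\big(Q(t,r+x)-Q(t,r+x_\infty)\big)\to0. \tag{13}
$$

Finally, the periodic function $x_\infty$ tends to $0$ if and only if it vanishes identically, that is, if and only if $g\equiv0$. In that case $u_\infty\equiv0$ by (3). This proves (iii) and completes the proof of the theorem. ∎

## 4 Rate of convergence

Theorems of the type in [1,12] also give exponential decay of the errors. The same limit recovers this for any solution that satisfies (6) for all $t\ge0$.

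If $V$ vanishes at some time, it remains zero. Otherwise, suppose that $V(t_j+T)/V(t_j)\to1$ for some sequence $t_j\to\infty$. For given $\phi$, the system (7) is linear, so the functions $(e,\tilde\theta)(t_j+\cdot)/\sqrt{V(t_j)}$ solve it with regressor $\phi(t_j+\cdot)$. Their Lyapunov functions tend to $1$ uniformly on $[0,T]$. These solutions and their derivatives are thus uniformly bounded, and Section 3.3 applies to them with $1$ in place of $V_\infty$. It gives $\|c\|^2=\Gamma$, which contradicts (12).

Consequently, $V(t+T)\le\rho V(t)$ for some $\rho<1$ and all large $t$, so $e$ and $\tilde\theta$ decay exponentially. By (10) with $s=t/2$, so does $x-x_\infty$. By (13), the same holds for $u-u_\infty$ if $Q$ is locally Lipschitz in $q$, uniformly in $t$. The rate may depend on the solution.

## 5 Control-based continuation

A continuation algorithm monitors $u$, so it is useful to know when $u_\infty$ vanishes. In [10], it is expected that this generically requires $g\equiv0$. Formula (3) identifies the exceptions: $u_\infty\equiv0$ if and only if

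$$
\theta^{\mathsf T}Q(t,r)\equiv\theta^{\mathsf T}Q(t,q^*) \tag{14}
$$

for some $T$-periodic solution $q^*$ of the uncontrolled system.

To see this, note that $q_\infty=r+x_\infty$ is the unique $T$-periodic solution of the linear equation

$$
\dot q=Aq+b\left(\theta^{\mathsf T}Q(t,r)+\sigma\right). \tag{15}
$$

If $u_\infty\equiv0$, we may replace $r$ by $q_\infty$ in (15), so $q^*=q_\infty$ is an uncontrolled solution satisfying (14). Conversely, (14) implies that $q^*$ solves (15), whence $q^*=q_\infty$ and $u_\infty\equiv0$. Under the hypothesis of (iii), a vanishing control input thus always means that $q$ approaches a periodic solution of the uncontrolled system, even when $r$ differs from that solution.

For general references and initial conditions, the hypothesis (6) cannot be transferred from $Q(t,q)$ to $Q(t,r)$. Consider the Duffing oscillator of [10, Section 4], with $\theta=(0.5,\,0.4,\,-0.04)^{\mathsf T}$ and

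$$
Q=(q_1,\,q_2,\,q_1^3)^{\mathsf T},\qquad\sigma=\sin t,\qquad r=(\cos t+\sin t,\ \cos t-\sin t)^{\mathsf T}.
$$

The components of $Q(t,r)$ are periodic and linearly independent, so this signal is persistently exciting. Nevertheless, the closed loop has a solution with $q\equiv0$, $e\equiv0$, and $\hat\theta\equiv(-\tfrac12,\tfrac12,0)^{\mathsf T}\ne\theta$. Along it, $u=-\sin t$ cancels the forcing and $\phi\equiv0$ halts the adaptation.

## 6 Conclusion

The convergence result of [10] follows from two features of the closed loop. An error motion that dissipates nothing has a constant estimation error orthogonal to the regressor, which excitation forces to be zero. The remaining state is the output of a stable linear filter driven by that error.

The argument does not give a numerical value for the rate of convergence. As in [10], excitation also remains a hypothesis on the closed-loop trajectory. The example in Section 5 shows that a global sufficient condition must involve more than excitation along the reference.
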